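\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\let\phi\varphi
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse Recovery Beyond Correlation Decay:\\ Arbitrary Fourier Sampling Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point sources are often estimated from Fourier samples by minimizing the total-variation norm. The standard guarantees require samples that are random, or arranged so that correlations decay. We show that for typical sources neither assumption is needed. To a fixed sampling pattern of bandwidth $F$, in any fixed dimension, we associate a combinatorial margin $r$. In one dimension this is the number of samples that must be deleted before the pattern aliases. With high probability, the convex program exactly recovers $\sqrt r\,F^{-o(1)}$ independent, uniformly distributed sources with arbitrary amplitudes. It recovers $rF^{-o(1)}$ random sources if their signs are random and their pairwise differences avoid a set of measure $F^{o(1)}/r$. The first bound is sharp for uniform sampling, and the second for every one-dimensional integer pattern, up to the factor $F^{o(1)}$. The proof builds a window for each pattern from the extremizer of a Fourier extension inequality. The window appears only in the analysis.
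\end{abstract}

\section{Introduction}

\subsection{Translation-Invariant Separable Inverse Problems}
In a separable nonlinear (SNL) inverse problem, the data are a linear combination of a few feature vectors $\phi(\theta_j)$, and the task is to find the parameters $\theta_j$. We take the parameters in $X:=[0,1)^d$ and consider the model
\begin{equation}\label{eq:model}
y=\int_X\phi\,d\mu,\qquad \mu=\sum_j c_j\delta_{\theta_j},\qquad \phi(\theta):=\big(e(\omega\cdot\theta)\big)_{\omega\in\Omega}.
\end{equation}
Here $e(x):=e^{2\pi i x}$, the amplitudes $c_j$ are complex, and $\Omega\subset\R^d$ is a set of $n$ sample locations. The model covers the following situations.
\begin{itemize}
\item \emph{Spectral estimation.} The $\theta_j$ are frequencies, and $\Omega$ is a set of sampling times, which may be irregular or have gaps.
\item \emph{Arrays and interferometry.} The $\theta_j$ are directions of arrival, and $\Omega$ is determined by the positions of the antennas.
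\item \emph{Periodic SNL problems with translation-invariant correlations.} Suppose that continuous, periodic, finite-dimensional features $\psi$ satisfy $\ip{\psi(\theta)}{\psi(\eta)}=\rho(\theta-\eta)$. Then $\rho$ is a trigonometric polynomial with positive coefficients $\hat\rho(\omega)$ on some finite $\Omega\subset\Z^d$. Since $\norm{\int\psi\,dh}_2^2=\sum_\omega\hat\rho(\omega)|\int e(\omega\cdot\theta)\,dh|^2$ for every measure $h$, the data are equivalent to \eqref{eq:model}.
\end{itemize}
The usual convex method minimizes the total-variation (TV) norm over complex measures on $X$:
\begin{equation}\label{pr:tv}
\underset{\tilde\mu}{\text{minimize}}\quad\TV{\tilde\mu}\qquad\text{subject to}\quad\int_X\phi\,d\tilde\mu=y.
\end{equation}
We ask for which sets $\Omega$ this program works, and how many sources it can recover.

\subsection{Compressed Sensing and Correlation Decay}
Compressed sensing gives an answer when $\Omega$ is random \cite{crt,tang}. In applications, however, $\Omega$ is often dictated by the instrument. Bernstein, Liu, Papadaniil and Fernandez-Granda \cite{snl} developed a deterministic theory of SNL problems. It assumes that the correlation function, here $\rho(t)=n^{-1}\sum_\omega e(\omega\cdot t)$, is concave near the origin, stays below one elsewhere, and decays summably together with its derivatives. They point out that these conditions depend on the sample locations, and ask how far they are necessary.

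Many patterns fall outside both theories. Take $\Omega=\{1,4,9,\dots,n^2\}$. By the formula for Gauss sums, $|\rho(a/b)|\to b^{-1/2}$ at every reduced fraction with odd denominator. The correlation thus has sidelobes of constant height all over the parameter space, however large $n$ is.

\subsection{Beyond Correlation Decay: A Window for Every Pattern}
We show that for typical sources no analytic condition on $\rho$ is required. It is enough that $\Omega$ stays away from two exact degeneracies: aliasing and, when $d\ge2$, splitting into independent directions. For example, Problem~\eqref{pr:tv} recovers $n^{1-o(1)}$ typical separated sources from the first $n$ squares.

Our starting point is a remark in \cite{snl}: for uniform samples, a window makes the tails of $\rho$ summable. Since windowing does not change Problem~\eqref{pr:tv}, the analysis is free to use any window. For a general pattern we do not try to obtain decay. We construct a window for which every point of $X$ is strongly correlated with at most one source, wherever the sidelobes lie. This turns out to be enough.

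\subsection{Organization}
Section~\ref{sec:main} states the results and discusses earlier work. Section~\ref{sec:proof} contains the proofs, apart from two that are deferred to the appendix. Section~\ref{sec:concl} lists limitations and open questions.

\section{Main Results}\label{sec:main}

\subsection{Sampling Patterns and Their Margin}
Fix the dimension $d$, and let $F\ge3$ be an integer.

\begin{definition}[Sampling Pattern]
A sampling pattern of bandwidth $F$ is a set $\Omega\subset F^{-1}\Z^d\cap[-F,F]^d$ whose distinct points satisfy $\norm{\omega-\omega'}_\infty\ge1$.
\end{definition}

Every subset of $\{-F,\dots,F\}^d$ qualifies, and so do irregular locations specified to precision $1/F$. If some samples are closer than one unit, the results can be applied to a separated subset, because extra samples only shrink the feasible set.

\begin{definition}[Margin]
A set $\Gamma\subset\R^d$ \emph{aliases} if $e(\omega\cdot t)$ is constant on $\Gamma$ for some nonzero $t\in(-1,1)^d$. It \emph{splits} if it is contained in a union of two or more affine subspaces of positive dimension whose direction spaces form a direct sum. The margin $r(\Omega)$ is the least number of points that must be deleted from $\Omega$ to leave a set that aliases or splits.
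\end{definition}

Aliasing confuses $\theta$ with $\theta+t$. The basic example of splitting is the union of the two coordinate axes in the plane, which gives the same data for $\delta_{(a,b)}+\delta_{(a',b')}$ and $\delta_{(a,b')}+\delta_{(a',b)}$. Splitting cannot occur when $d=1$. For $\Omega\subset\Z$,
\[
r(\Omega)=\min_{b\ \mathrm{prime}}\ \min_{a}\ \#\{\omega\in\Omega:\ \omega\not\equiv a \bmod b\}.
\]
In particular, the first $n$ squares have margin at least $n/3-2$.

Our bounds lose the factor
\[
L:=\exp\big(C_d\sqrt{\log F\,\log\log F}\big)=F^{o(1)},
\]
where $C_d$ is a sufficiently large constant depending only on $d$.

\subsection{Exact Recovery for Independent Parameters}

\begin{theorem}\label{thm:iid}
Let $\Omega$ be any sampling pattern of bandwidth $F$ and margin $r\ge1$. Let $\theta_1,\dots,\theta_k$ be independent and uniform on $X$. With probability at least $1-Lk^2/r$, for every $c\in\C^k$ the measure $\sum_jc_j\delta_{\theta_j}$ is the unique solution to Problem~\eqref{pr:tv}.
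\end{theorem}

The parameters are not restricted to a grid, and the amplitudes may depend on them. If $F$ is polynomial in $n$ and the margin is proportional to $n$, the theorem allows $k=n^{1/2-o(1)}$.

\subsection{Exact Recovery for Separated Parameters}
With more sources, some pairs may land too close together. The next result shows that for random signs, excluding such pairs raises the number of sources to nearly $r$. The role of the minimum separation is played by a small exclusion region adapted to $\Omega$.

\begin{theorem}\label{thm:sep}
Let $\Omega$ be any sampling pattern of bandwidth $F$ and margin $r\ge L$. There is a symmetric set $\Delta\subset[-1,1]^d$ of measure at most $L/r$, depending only on $\Omega$ and $F$, with the following property. Let $k\le r/L$, let $\theta_1,\dots,\theta_k$ be independent and uniform on $X$, and set
\[
T:=\{j:\ \theta_j-\theta_l\notin\Delta\ \text{ for all }l\ne j\}.
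\]
Suppose that the $c_j$ are nonzero and that, given the parameters, the signs $c_j/|c_j|$ are independent with mean zero. Then, with probability at least $1-1/F$, the measure $\sum_{j\in T}c_j\delta_{\theta_j}$ is the unique solution to Problem~\eqref{pr:tv}.
\end{theorem}

Each index is excluded from $T$ with probability at most $kL/r$. Almost all the sources are therefore kept when $k=o(r/L)$. Both theorems are sharp up to the factor $L$.

\begin{proposition}[Proof in Appendix~\ref{app:sharp}]\label{prop:sharp}
Let $d=1$.
\begin{enumerate}
\item[(a)] The pattern $\{-F,\dots,F\}$ has margin $F$. If $k^2/F\to\infty$, the conclusion of Theorem~\ref{thm:iid} fails with probability tending to one.
\item[(b)] Let $\Omega\subset\Z$ be any pattern with margin $r$. Select $k\ge\max(8r,1)$ parameters by any rule from an independent uniform sample. Give them fixed nonzero magnitudes and independent symmetric signs. Then $\mu$ is the unique solution with probability at most $e^{-(k-1)/8}$.
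\end{enumerate}
\end{proposition}

Hence, for each one-dimensional integer pattern, the margin determines up to a factor $F^{o(1)}$ how many typical separated sources the convex program can recover.

\subsection{Robustness to Noise}
A \emph{window} is a probability vector $w$ on $\Omega$. Its correlation function is
\[
K(t):=\sum_\omega w_\omega e(\omega\cdot t).
\]

\begin{corollary}\label{cor:noise}
For every pattern with $r\ge L$ there is a window with $\int_{[-1,1]^d}|K|^2\le L/n$ for which the following holds, in the setting and with the probability of either theorem. Let $\Theta$ be the set of true parameters, and let $y=\int\phi\,d\mu+z$ with $\norm z_2\le\xi$. If $\norm{\int\phi\,d\hat\mu-y}_2\le\xi$ and $\TV{\hat\mu}\le\TV\mu$, then
\[
\int_X\min_{\eta\in\Theta}\big(1-|K(\theta-\eta)|\big)\,d|\hat\mu|(\theta)\le L\xi\sqrt{k/n}.
\]
\end{corollary}

This applies to any TV minimizer under the relaxed data constraint. It controls a correlation distance. A Euclidean bound would also depend on how close $\Omega$ is to being degenerate.

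\subsection{Related Work}

\subsubsection{Convex Programming with Continuous Parameters}
Cand\`es and Fernandez-Granda \cite{cfg} prove exact recovery of separated sources from a full band of frequencies. Tang, Bhaskar, Shah and Recht \cite{tang} treat a random subset of the band with random signs. Poon, Keriven and Peyr\'e \cite{pkp} treat random features whose expected kernel satisfies curvature and decay conditions. The deterministic theory of \cite{snl} also covers operators that are not translation invariant. These results apply to any given separated support, for special or random measurements. Ours apply to all patterns with large margin, for most supports.

We follow \cite{cfg,snl} in interpolating signs with a kernel and first-order corrections. Dossal, Duval and Poon \cite{ddp} study samples on radial lines. They combine one certificate per line and use genericity to rule out spurious intersections. Our uniqueness argument has the same form, with windows in place of lines.

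\subsubsection{Deterministic Matrices and Random Supports}
For finite dictionaries, Tropp \cite{tropp08} and Cand\`es and Plan \cite{cp} show that $\ell_1$ methods succeed on random supports with random signs when the coherence is small. See \cite{chen} for recent work on random supports and subsampled unitary matrices. A small-coherence assumption fails on fine grids, and it fails for the squares even at macroscopic distances. Chandrasekaran, Meka and Stavropoulos \cite{cms} handle arbitrary finite matrices and random supports. They bound the prediction error of a preconditioned program, whereas we prove exact recovery by the unmodified one.

\subsubsection{Harmonic Analysis}
The extremal problem behind our window is the one that defines Rudin's $\Lambda(q)$ constant \cite{rudin}. Bourgain and Milman \cite{bm} proved that the continuous functions with spectrum in a non-Sidon set have no finite cotype, so that they contain almost isometric copies of $\ell_\infty^k$ for every $k$. Exact recovery calls for isometric copies attached to prescribed points, and this is what the proof of Theorem~\ref{thm:iid} constructs. One step adapts the outlier-removal argument of Dunagan and Vempala \cite{dv}.

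\section{Proof of Exact-Recovery Results}\label{sec:proof}
Write $\ell:=\log F$. Constants $C$ and $O(\cdot)$ depend only on $d$. We assume throughout that $F$ exceeds a constant depending on $d$. For smaller $F$, increasing $C_d$ gives $L>(2F+1)^d\ge n\ge r$, and the results are vacuous. Products of vectors are entrywise. A \emph{unit cube} is a translate of $[0,1]^d$.

\subsection{Dual Certificates}
The core of the paper is the following statement, which does not involve the margin.

\begin{proposition}\label{prop:cert}
Let $L_0:=\exp(C\sqrt{\ell\log\ell})$ with $C$ large. Every pattern with $n\ge L_0$ has a window $w$ and a symmetric set $\Delta_w\subset[-1,1]^d$ satisfying
\[
\max_\omega w_\omega\le L_0/n,\qquad|\Delta_w|\le L_0/n,
\]
with the following property. Let $p\in\{1,2\}$ and $k\le(n/L_0)^{p/2}$. Let $\theta_1,\dots,\theta_k$ be independent and uniform on $X$. Let $T$ be a set of indices, determined by these parameters, such that $\theta_j-\theta_l\notin\Delta_w$ for all $j\in T$ and $l\ne j$. Put $\delta(\theta):=\min_{j\in T}(1-|K(\theta-\theta_j)|)$.

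With probability at least $1-e^{-\ell^2/4}$, there is a function $Q(\theta)=\sum_\omega\nu_\omega e(\omega\cdot\theta)$ with $\norm\nu_2^2\le2kL_0/n$ such that
\begin{align}
Q(\theta)&=s_jK(\theta-\theta_j)&&\text{if $j\in T$ and }|K(\theta-\theta_j)|=1,\label{eq:interp}\\
|Q(\theta)|&\le1-\delta(\theta)/8&&\text{for all }\theta\in X.\label{eq:bound}
\end{align}
For $p=1$, this holds simultaneously for all choices of unimodular $s_j$. For $p=2$, it holds for unimodular $s_j$ that are independent with mean zero given the parameters.
\end{proposition}

The case $T=\emptyset$ is trivial and is ignored below.

\begin{proof}[Proof of Theorems~\ref{thm:iid} and~\ref{thm:sep} and Corollary~\ref{cor:noise}]
Set $L:=L_0^2$. Take $p=1$ for Theorem~\ref{thm:iid} and $p=2$ for Theorem~\ref{thm:sep}. In both cases we may assume $1\le k\le(r/L)^{p/2}$.

\emph{Covering the pattern.} Put $\Omega_1:=\Omega$. While $n_m:=|\Omega_m|\ge r$, apply Proposition~\ref{prop:cert} to $\Omega_m$, let $\Gamma_m$ be the support of the window, and put $\Omega_{m+1}:=\Omega_m\setminus\Gamma_m$. We have $|\Gamma_m|\ge n_m/L_0\ge2$. Hence $n_{m+1}\le(1-1/L_0)n_m$, and $\sum_m1/n_m\le L_0/r$, where the sum runs over the windows. The union $\Delta$ of their exclusion regions therefore has measure at most $L/r$. Fewer than $r$ points remain uncovered, so $\bigcup_m\Gamma_m$ neither aliases nor splits.

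Define $T$ as in Theorem~\ref{thm:sep}. It contains all the indices with probability at least $1-Lk^2/(2r)$. Let $s_j:=\bar c_j/|c_j|$, with $s_j:=1$ if $c_j=0$. There are at most $n$ windows, so all of them have certificates $Q_m$, except with probability $ne^{-\ell^2/4}\le1/(nF)$. This gives the probabilities stated in both theorems.

\emph{Optimality.} Let $\tilde\mu$ be feasible with $\TV{\tilde\mu}\le\TV\mu$, and write $d\tilde\mu=h\,d|\tilde\mu|$ with $|h|=1$. For each $m$,
\[
\TV\mu=\int Q_m\,d\mu=\int Q_mh\,d|\tilde\mu|.
\]
Since $|Q_m|\le1$, we get $Q_m(\theta)h(\theta)=1$ for $|\tilde\mu|$-almost every $\theta$ and all $m$. Fix such a $\theta$. The equality $|K(t)|=1$ forces $e(\omega\cdot t)=K(t)$ on the support of the window. By \eqref{eq:interp} and \eqref{eq:bound}, each $m$ therefore has an index $j(m)\in T$ with
\[
s_{j(m)}\,e\big(\omega\cdot(\theta-\theta_{j(m)})\big)=\overline{h(\theta)}\qquad(\omega\in\Gamma_m).
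\]
For each index $j$ that occurs, $e(\omega\cdot(\theta-\theta_j))$ is thus constant on $U_j:=\bigcup_{j(m)=j}\Gamma_m$.

\emph{Uniqueness.} Suppose that two or more indices occur. The spaces $\operatorname{span}(U_j-U_j)$ are nonzero, and their sum is not direct because $\bigcup_jU_j$ does not split. So there are vectors $x_j=\sum_a\lambda_{ja}u_{ja}$, not all zero, with $u_{ja}\in U_j-U_j$ and $\sum_jx_j=0$. We fix them in advance for each of the finitely many maps $m\mapsto j(m)$. Since $u_{ja}\cdot(\theta-\theta_j)\in\Z$,
\[
\sum_jx_j\cdot\theta_j=-\sum_jx_j\cdot(\theta-\theta_j)\in\sum_{j,a}\lambda_{ja}\Z.
\]
The left side has a density and the set on the right is countable, so this event has probability zero.

Almost surely, then, a single index $j$ occurs. As $\bigcup_m\Gamma_m$ does not alias, $\theta=\theta_j$. Hence $\tilde\mu$ is supported on $\{\theta_j:j\in T\}$. The corresponding features are linearly independent, because the Gram operator $G$ of Section~\ref{sec:cert} is invertible on the event that yields the certificates. Therefore $\tilde\mu=\mu$.

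\emph{Noise.} Use the first window. By \eqref{eq:bound},
\[
\tfrac18\int\delta\,d|\hat\mu|\le\TV{\hat\mu}-\operatorname{Re}\int Q_1\,d\hat\mu\le\operatorname{Re}\int Q_1\,d(\mu-\hat\mu)\le2\xi\sqrt{2kL_0/n}.
\]
The bound on $\int|K|^2$ follows from \eqref{eq:sieve} below.
\end{proof}

\subsection{Construction of the Window}
We now prove Proposition~\ref{prop:cert}. Set
\[
q:=\sqrt{\ell/\log\ell},\qquad\tau:=\ell^{-33}.
\]
For $a\in\C^\Omega$ write $P_a(x):=\sum_\omega a_\omega e(\omega\cdot x)$. On every unit cube $I$ we have the large-sieve bound
\begin{equation}\label{eq:sieve}
\int_I|P_a|^2\le3^d\norm a_2^2.
\end{equation}
Indeed, by modulating $a$ we may center $I$ at the origin. The function $\prod_j(\sin(\pi x_j)/(2x_j))^2$ then majorizes the indicator of $I$. Its Fourier transform equals $(\pi^2/4)^d$ at zero and vanishes at all nonzero differences $\omega-\omega'$.

\subsubsection*{An Extremal Polynomial}
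Let $\Lambda$ be the maximum of $\norm{P_a}_{L^q(X)}$ over $\norm a_2=1$. Let $g$ be a maximizer and $P:=P_g$. By modulation, $\norm{P_a}_{L^q(I)}\le\Lambda\norm a_2$ on every unit cube. The constant unit vector gives a polynomial of modulus at least $\sqrt n/2$ on $[0,1/(6dF)]^d$, so
\begin{equation}\label{eq:Lambda}
\Lambda^{-2}\le4(6dF)^{2d/q}/n.
\end{equation}
Let $\beta$ be the probability measure $\Lambda^{-q}|P(x)|^q\,dx$ on $X$. For $a\perp g$ and $z\in\C$, maximality gives
\begin{equation}\label{eq:extremal}
\E_\beta|1+zP_a/P|^q=\Lambda^{-q}\int_X|P_{g+za}|^q\le(1+|z|^2\norm a_2^2)^{q/2}.
\end{equation}
Jensen's inequality and $z\to0$ show that $\E_\beta[P_a/P]=0$. By linearity, $\E_\beta[P_a/P]=\sum_\omega a_\omega\bar g_\omega$ for every $a$. Taking $a$ to be a coordinate vector,
\begin{equation}\label{eq:flatg}
|g_\omega|\le\E_\beta|P|^{-1}\le(\E_\beta|P|^{-q})^{1/q}=\Lambda^{-1}.
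\end{equation}

\subsubsection*{Trimming}
The window will be a trimmed version of $|g|^2$. Its correlation function may come close to one at many distant points. The next lemma describes all of them by a single low-dimensional space. Write $\ip u{u'}_w:=\sum_\omega w_\omega u_\omega\overline{u'_\omega}$, with norm $\norm\cdot_w$.

\begin{lemma}[Proof in Appendix~\ref{app:trim}]\label{lem:trim}
Let $w^0$ be a probability vector on $\Omega$. There are a subset $\Gamma$ of its support with $w^0(\Gamma)\ge1/2$, and a subspace $V\subset\C^\Gamma$ of dimension $D\le C\ell$ containing the constants, such that the window $w:=w^01_\Gamma/w^0(\Gamma)$ has the following properties.
\begin{enumerate}
\item[(a)] $\norm v_\infty\le\ell^5\norm v_w$ for all $v\in V$.
\item[(b)] If $t\in[-1,1]^d$ and $1-|K(t)|\le\ell^{-6}$, then $\phi(t)=\zeta e^{iv}$ on $\Gamma$ for some scalar $|\zeta|=1$ and some $v\in V$ with $\norm v_w^2\le5(1-|K(t)|)$.
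\end{enumerate}
\end{lemma}

Apply the lemma to $w^0=|g|^2$. From now on $\phi$ is restricted to $\Gamma$. By \eqref{eq:flatg},
\[
\max_\omega w_\omega\le\alpha:=2\Lambda^{-2}.
\]
Let $R$ be the polynomial with coefficient vector $g1_\Gamma/w^0(\Gamma)$, which has norm at most $\sqrt2$. Define
\[
Y_t(x):=R(x+t)/P(x).
\]
The coefficient vector of $R(\cdot+t)$ has inner product $K(t)$ with $g$. Applying \eqref{eq:extremal} to its component orthogonal to $g$, and using the definition of $\Lambda$, we obtain
\begin{equation}\label{eq:Y}
\E_\beta Y_t=K(t),\qquad\E_\beta|Y_t|^q\le2^{q/2},\qquad\E_\beta\big|1+z(Y_t-K(t))\big|^q\le(1+2|z|^2)^{q/2}.
\end{equation}
The last inequality says that $Y_t$ concentrates around $K(t)$. It is our substitute for correlation decay.

\subsubsection*{The Exclusion Region}
We use two functions to measure the interaction between sources. The first is the overlap
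\[
H(t):=\Lambda^{-q}\int_{[-1,2]^d}|R(x)|^{q/2}|R(x+t)|^{q/2}\,dx.
\]
On a unit cube, $(\int|R|^{q/2})^2\le\int|R|^2\int|R|^{q-2}\le3^d2^{q/2}\Lambda^{q-2}$. Hence
\begin{equation}\label{eq:H}
\int_{[-1,1]^d}H\le18^d2^{q/2}\Lambda^{-2}.
\end{equation}

For the second, let $\Pi$ be the $w$-orthogonal projection onto $V$, and put
\[
\cB:=\{v\in V:\norm v_w\le\ell^{-7}\},\qquad f(t):=\sup_{v\in\cB}\norm{\Pi(e^{iv}\phi(t))}_w.
\]
By Lemma~\ref{lem:trim}(a), $|e^{iv}|\le2$ for $v\in\cB$, so $f$ is $CF$-Lipschitz. Taking $v=0$, and using Cauchy's estimate for the derivative at $v=0$, gives
\begin{equation}\label{eq:fdom}
|K(t)|\le\norm{\Pi\phi(t)}_w\le f(t),\qquad\norm{\Pi(v\phi(t))}_w\le\ell^7f(t)\norm v_w\quad(v\in V).
\end{equation}
Let $v_1,\dots,v_D$ be an orthonormal basis of $V$. For $u\in\C^\Gamma$ and a unit cube $I$, \eqref{eq:sieve} yields
\begin{equation}\label{eq:avg}
\int_I\norm{\Pi(u\phi(t))}_w^2\,dt\le3^d\sum_{a,\omega}w_\omega^2|u_\omega v_a(\omega)|^2\le C\ell^{11}\alpha\norm u_w^2.
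\end{equation}
Write $v\in\cB$ as $\sum_ax_av_a$ with $|x_a|\le\ell^{-7}$, and expand $e^{iv}$ in the products $v_{a_1}\cdots v_{a_m}$. Each product is bounded by $\ell^{5m}$. Minkowski's inequality and \eqref{eq:avg} give
\begin{equation}\label{eq:f}
\norm f_{L^2(I)}\le(C\ell^{11}\alpha)^{1/2}\sum_{m\ge0}\frac{(D\ell^{-2})^m}{m!}\le(\ell^{12}\alpha)^{1/2}.
\end{equation}

Let $\Delta_w$ consist of all $\pm t$ with $t\in[-1,1]^d$ such that $f(t)\ge\tau$ or $H(t)>\tau^q$. Both $\ell/q$ and $q\log\ell$ equal $\sqrt{\ell\log\ell}$. By Markov's inequality, \eqref{eq:Lambda}, \eqref{eq:H} and \eqref{eq:f}, we can therefore choose the constant in $L_0$ so that
\begin{equation}\label{eq:L0}
|\Delta_w|\le L_0/n,\qquad\alpha\le\ell^{-80}L_0/n.
\end{equation}

\subsection{Correlation-Based Dual Certificates}\label{sec:cert}
Give $V^T$ the norms $\norm\psi_p:=(\sum_{j\in T}\norm{\psi_j}_w^p)^{1/p}$. Define $S:V^T\to\C^\Gamma$ and its Gram operator by
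\[
S\psi:=\sum_{j\in T}\psi_j\phi(\theta_j),\qquad(S^*u)_j=\Pi(u\phi(-\theta_j)),\qquad G:=S^*S=\mathrm{Id}+A.
\]
The diagonal blocks of $A$ vanish. When $G$ is invertible, put
\begin{equation}\label{eq:Q}
Q[u]:=\sum_{j\in T}s_j\ip{(G^{-1}S^*u)_j}1_w,\qquad Q(\theta):=Q[\phi(\theta)].
\end{equation}
Since $G^{-1}S^*S=\mathrm{Id}$, this linear functional satisfies the interpolation equations
\begin{equation}\label{eq:interpV}
Q[v\phi(\theta_j)]=s_j\ip v1_w\qquad(j\in T,\ v\in V).
\end{equation}
Constant $v$ gives \eqref{eq:interp}. The other directions in $V$ take the place of the derivative conditions in \cite{cfg,snl}.

Two lemmas lead to \eqref{eq:bound}. The first says that a small number of separated sources cannot reinforce one another at any point.

\begin{lemma}\label{lem:one}
Let $\theta\in X$ and $I\subset T$ with $|I|\le\ell^2$. Then
\[
\sum_{j\in I}|K(\theta-\theta_j)|\le1-\delta(\theta)/4+\ell^2\tau.
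\]
\end{lemma}

The second says that only a small number of sources matter at each point, and that $G$ is close to the identity.

\begin{lemma}\label{lem:random}
With probability at least $1-F^{O(1)}e^{-\ell^2/2}$,
\begin{equation}\label{eq:random}
\sup_{\theta\in X}\sum_{j=1}^k\min\{f(\theta-\theta_j),\tau\}^p\le\ell^2\tau^p
\qquad\text{and}\qquad\norm A_{p\to p}\le\ell^{11}\tau.
\end{equation}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:one}}
Write $Y_j:=Y_{\theta-\theta_j}$, $K_j:=K(\theta-\theta_j)$ and $W_j:=Y_j-K_j$. For distinct $j,l\in I$, a change of variables gives $\E_\beta|Y_jY_l|^{q/2}\le H(\theta_j-\theta_l)\le\tau^q$. In particular,
\begin{equation}\label{eq:disjoint}
\E_\beta|Y_jY_l|\le\tau^2.
\end{equation}

\emph{Case 1: $|K_j|\le1/4$ for all $j\in I$.} Let $z$ range over $\{\pm1/8,\pm i/8\}$. Then $\max_z|1+zW|\ge1+|W|/(8\sqrt2)$ for every $W\in\C$. Bounding a maximum by an $\ell_q$ norm and using \eqref{eq:Y},
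\[
1+\frac{\E_\beta\max_j|W_j|}{8\sqrt2}\le(4\ell^2)^{1/q}\Big(1+\frac1{32}\Big)^{1/2}\le1+\frac1{64}+o(1).
\]
So $\E_\beta\max_j|W_j|\le1/4$. Pointwise, $\sum_j|Y_j|\le\max_j|Y_j|+\sum_{j<l}|Y_jY_l|^{1/2}$. Taking expectations and using \eqref{eq:disjoint},
\[
\sum_{j\in I}|K_j|\le\tfrac14+\tfrac14+\ell^4\tau\le\tfrac34\le1-\delta(\theta)/4.
\]

\emph{Case 2: $|K_l|>1/4$ for some $l\in I$.} Let $Z:=\{|Y_l|<1/8\}$ and $z:=-\bar K_l/(16|K_l|)$. On $Z$ we have $\operatorname{Re}(zW_l)\ge1/128$. Markov's inequality and \eqref{eq:Y} give $\beta(Z)\le(1+1/128)^{-q/2}$, which is at most $\tau^4$ because $q/\log\ell\to\infty$. For $j\in I\setminus\{l\}$,
\[
|K_j|\le\E_\beta|Y_j|\le8\,\E_\beta|Y_jY_l|+\sqrt{2\beta(Z)}\le10\tau^2\le\tau.
\]
Since $|K_l|\le1-\delta(\theta)$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:random}}
We use the matrix Chernoff inequality \cite[Theorem 1.1]{tropp12} in the following form. If $M_j$ are independent positive semidefinite $N\times N$ matrices with $\norm{M_j}\le b$ and $\norm{\sum_j\E M_j}\le b$, then
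\begin{equation}\label{eq:chernoff}
\mathbb P\Big(\big\|\textstyle\sum_jM_j\big\|\ge xb\Big)\le Ne^{-x}\qquad(x\ge e^2).
\end{equation}

\emph{The first bound.} For fixed $\theta$, the variables $\min\{f(\theta-\theta_j)/\tau,1\}^p$ are independent and lie in $[0,1]$. By \eqref{eq:f} and \eqref{eq:L0}, each has mean at most $(\ell^{78}\alpha)^{p/2}\le1/k$. Their sum therefore exceeds $\ell^2/2$ with probability at most $e^{-\ell^2/2}$. The sum is $F^{O(1)}$-Lipschitz in $\theta$, so a union bound over a net of $F^{O(1)}$ points proves the claim.

\emph{The second bound for $p=1$.} If $j\in T$, then $f(\theta_j-\theta_l)<\tau$ for all $l\ne j$. By \eqref{eq:fdom} and the first bound at $\theta=\theta_j$, the norms of the blocks in column $j$ of $A$ sum to at most $\ell^9\tau$.

\emph{The second bound for $p=2$.} Let $\Pi_j$ be the orthogonal projection onto $V\phi(\theta_j)$. For any index set $U$, define $S_U$ in the same way as $S$, so that $S_US_U^*=\sum_{j\in U}\Pi_j$. By \eqref{eq:avg} and \eqref{eq:L0}, $k\norm{\E\Pi_j}\le\tau^2$. Applying \eqref{eq:chernoff} to $\sum_{j=1}^k\Pi_j$ shows that $\norm{S_U}^2\le\ell^2$ for all $U$, except with probability $ne^{-\ell^2}$.

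Fix disjoint index sets $U$ and $U'$, and condition on $(\theta_l)_{l\in U}$. Assume that $\norm{S_U}^2\le\ell^2$ and that the first bound in \eqref{eq:random} holds for the sum over $U$. Both events depend only on the conditioned variables, and both follow from the events above. For $j\in U'$, let $\chi_j$ be the indicator that $\theta_j-\theta_l\notin\Delta_w$ for all $l\in U$. The matrices $M_j:=\chi_jS_U^*\Pi_jS_U$ are conditionally independent. Using \eqref{eq:fdom},
\[
\norm{M_j}\le\chi_j\ell^{14}\sum_{l\in U}f(\theta_j-\theta_l)^2\le\ell^{16}\tau^2,
\qquad\Big\|\sum_{j\in U'}\E M_j\Big\|\le\ell^2\tau^2.
\]
Since $\chi_j=1$ for $j\in T$, inequality \eqref{eq:chernoff} gives
\[
\norm{S_{U\cap T}^*S_{U'\cap T}}^2\le\Big\|\sum_{j\in U'}M_j\Big\|\le\ell^{18}\tau^2,
\]
except with probability $kDe^{-\ell^2}$.

Bisect $\{1,\dots,k\}$ recursively, and apply this estimate to each of the fewer than $k$ pairs of siblings $(U,U')$. The blocks of $A$ joining siblings at a given level form a block-diagonal operator of norm at most $\ell^9\tau$. The operator $A$ is the sum of these over at most $\lceil\log_2k\rceil\le\ell^2$ levels. \qed

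\subsection{Proof of Proposition~\ref{prop:cert}}
Assume \eqref{eq:random}. Then $G$ is invertible and $\norm{G^{-1}-\mathrm{Id}}_{p\to p}\le2\ell^{11}\tau$. As $A$ is self-adjoint, we also have $\norm A_{2\to2}\le\norm A_{p\to p}\le1/2$. Write $Q[u]=\ip u\Psi_w$, where $\Psi:=SG^{-1}(\bar s_j1)_{j\in T}$. Then $\norm\Psi_w^2\le2k$, and the coefficients $\nu_\omega=w_\omega\overline{\Psi_\omega}$ satisfy $\norm\nu_2^2\le2k\alpha$. It remains to prove \eqref{eq:bound}.

\subsubsection*{The Error Terms}
Let $I(\theta):=\{j\in T:f(\theta-\theta_j)\ge\tau\}$. By \eqref{eq:random}, $|I(\theta)|\le\ell^2$, and the values $f(\theta-\theta_j)$ for $j\in T\setminus I(\theta)$ have $p$-norm at most $\ell^2\tau$. In particular, $\norm{S^*\phi(\theta)}_p\le2\ell^2$. Replacing $G^{-1}$ by the identity in \eqref{eq:Q}, we find
\begin{equation}\label{eq:far}
Q(\theta)=\sum_{j\in I(\theta)}s_jK(\theta-\theta_j)+\sum_{l\in T}s_lb_l(\theta),\qquad\norm{b(\theta)}_p\le\ell^{14}\tau.
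\end{equation}
Next let $j\in T$ and $v\in\cB$. The $j$th entry of $S^*(e^{iv}\phi(\theta_j))$ is $\Pi e^{iv}$, which has norm at most $2$. The other entries have norms at most $f(\theta_j-\theta_l)<\tau$, and hence $p$-norm at most $\ell^2\tau$. Therefore
\begin{equation}\label{eq:near}N_j(v):=Q[e^{iv}\phi(\theta_j)]-s_j\ip{e^{iv}}1_w=\sum_{l\in T}s_lb_l(j,v),\qquad\norm{b(j,v)}_p\le\ell^{14}\tau.
\end{equation}
None of the vectors $b$ depends on $s$. We claim that
\begin{equation}\label{eq:uniform}
|Q(\theta)|\le1-\delta(\theta)/4+\ell^{17}\tau\quad(\theta\in X),
\qquad|N_j(v)|\le\ell^{17}\tau\quad(j\in T,\ v\in\cB).
\end{equation}

For $p=1$ this follows, for all $s$, from \eqref{eq:far}, \eqref{eq:near} and Lemma~\ref{lem:one}. For $p=2$, Hoeffding's inequality gives $|\sum_ls_lb_l|\le\ell^2\norm b_2$ for each fixed $b$, except with probability $4e^{-\ell^4/4}$. The functions $Q$, $\delta$ and $N_j$ are $F^{O(1)}$-Lipschitz. Nets of mesh $F^{-C}$ in $X$ and $\cB$ have $e^{O(\ell^2)}$ points, because $D=O(\ell)$. A union bound and Lemma~\ref{lem:one} give \eqref{eq:uniform} on the nets with error $2\ell^{16}\tau$, and hence everywhere with error $\ell^{17}\tau$. The total failure probability is less than $e^{-\ell^2/4}$.

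\subsubsection*{Bounding $|Q|$ Outside the Near Region}
Suppose that $\delta(\theta)>\ell^{-15}$. Then $\ell^{17}\tau=\ell^{-16}\le\delta(\theta)/8$, so \eqref{eq:uniform} implies \eqref{eq:bound}.

\subsubsection*{Bounding $|Q|$ in the Near Region}
The function $N_j$ is holomorphic on $V$. By \eqref{eq:interpV}, its value and its first derivative vanish at the origin. The Schwarz lemma on complex lines and \eqref{eq:uniform} give
\[
|N_j(v)|\le\ell^{17}\tau\,\ell^{14}\norm v_w^2=\ell^{-2}\norm v_w^2\qquad(v\in\cB).
\]
Suppose that $\delta(\theta)=1-|K(\theta-\theta_j)|\le\ell^{-15}$. By Lemma~\ref{lem:trim}(b), $\phi(\theta)=\zeta e^{iv}\phi(\theta_j)$ with $\norm v_w^2\le5\delta(\theta)$, so $v\in\cB$. Hence
\[
|Q(\theta)|=|s_jK(\theta-\theta_j)+\zeta N_j(v)|\le1-\delta(\theta)+5\ell^{-2}\delta(\theta)\le1-\delta(\theta)/8.
\]
This completes the proof. \qed

\section{Conclusion and Future Work}\label{sec:concl}
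For Fourier measurements and typical sources, a combinatorial margin can replace both random sampling and correlation decay. For one-dimensional integer patterns, it determines the capacity of the convex program up to a subpolynomial factor.

The results are asymptotic. The constants are far too large for numerical predictions, and the window and the exclusion region are not given in closed form. We do not know whether $L$ can be reduced to a power of $\log F$, or whether Theorem~\ref{thm:sep} holds for all signs. It would also be interesting to find an analogue of the margin for operators without translation invariance, such as the electroencephalography model in \cite{snl}.

\begin{small}
\begin{thebibliography}{99}
\bibitem{snl} B. Bernstein, S. Liu, C. Papadaniil and C. Fernandez-Granda. Sparse recovery beyond compressed sensing: separable nonlinear inverse problems. arXiv:1905.04627, 2019.
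\bibitem{bm} J. Bourgain and V. Milman. Dichotomie du cotype pour les espaces invariants. \emph{C. R. Acad. Sci. Paris S\'er. I}, 300, 1985.
\bibitem{cfg} E. Cand\`es and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.}, 67, 2014.
\bibitem{cp} E. Cand\`es and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. \emph{Ann. Statist.}, 37, 2009.
\bibitem{crt} E. Cand\`es, J. Romberg and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{cms} G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.
\bibitem{chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu. A linear sparsity guarantee on random supports for subsampled unitary matrices. arXiv:2612.01557, 2026.
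\bibitem{cover} T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 14, 1965.
\bibitem{ddp} C. Dossal, V. Duval and C. Poon. Sampling the Fourier transform along radial lines. \emph{SIAM J. Numer. Anal.}, 55, 2017.
\bibitem{dv} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.}, 68, 2004.
\bibitem{pkp} C. Poon, N. Keriven and G. Peyr\'e. The geometry of off-the-grid compressed sensing. \emph{Found. Comput. Math.}, 23, 2023.
\bibitem{rudin} W. Rudin. Trigonometric series with gaps. \emph{J. Math. Mech.}, 9, 1960.
\bibitem{tang} G. Tang, B. Bhaskar, P. Shah and B. Recht. Compressed sensing off the grid. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{tropp08} J. Tropp. On the conditioning of random subdictionaries. \emph{Appl. Comput. Harmon. Anal.}, 25, 2008.
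\bibitem{tropp12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\end{thebibliography}
\end{small}

\appendix
\section{Proof of Lemma~\ref{lem:trim}}\label{app:trim}
Call $v:\Omega\to[-\pi,\pi]$ a \emph{phase} if $v(\omega)\equiv2\pi(\omega\cdot t+b)\pmod{2\pi}$ for some $(t,b)\in[-1,1]^{d+1}$. Put $J:=\lceil3(d+1)\ell\rceil$. For any phases $v_1,\dots,v_J$, there are $\epsilon_j\in\{0,\pm1\}$, not all zero, and an affine function $h$ such that
\begin{equation}\label{eq:pigeon}
\sum_j\epsilon_jv_j\equiv h\pmod{2\pi},\qquad\max_\Omega|h|\le\frac1{4J}.
\end{equation}
To see this, cover $[-J,J]^{d+1}$ by cubes of side $1/(8\pi J(dF+1))$. At most $F^{2(d+1)}<2^J$ cubes are needed. Two subset sums of the vectors $(t_j,b_j)$ therefore share a cube, and we take their difference.

\emph{Step 1: phases that are small on average become uniformly small.} First discard all $\omega$ with $w^0_\omega<1/(8n)$, losing weight at most $1/8$. Put $\varepsilon:=1/(32J^5)$. Suppose that some phase $v$ satisfies $\sum w^0v^2\le\varepsilon$ and $\max|v|>1/J$ on the current set. Then delete all points where $|v|>1/(2J^2)$, and repeat. By Markov's inequality, each round removes weight at most $1/(8J)$.

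There are fewer than $J$ rounds. Otherwise, apply \eqref{eq:pigeon} to the phases of the first $J$ rounds, and let $j$ be the largest index with $\epsilon_j\ne0$. Some $\omega$ present in round $j$ has $1/J<|v_j(\omega)|\le\pi$. It survived the earlier rounds, so $|v_l(\omega)|\le1/(2J^2)$ for $l<j$. Then \eqref{eq:pigeon} places $v_j(\omega)$ within $3/(4J)$ of $2\pi\Z$, a contradiction. The remaining set $\Gamma'$ thus has weight at least $3/4$, and every phase satisfies
\begin{equation}\label{eq:step1}
\sum_{\Gamma'}w^0v^2\le\varepsilon\quad\Longrightarrow\quad\max_{\Gamma'}|v|\le1/J.
\end{equation}

\emph{Step 2: small phases span few dimensions.} Let $V'\subset\R^{\Gamma'}$ be spanned by the affine functions and by the phases with $\max_{\Gamma'}|v|\le1/J$. For $J$ such phases, the two sides of the congruence \eqref{eq:pigeon} differ by less than $2\pi$ on $\Gamma'$, so they are equal there. Any $J$ of these phases are therefore linearly dependent modulo affine functions. Hence $D':=\dim V'\le J+d$.

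The space $V'$ is spanned by integer-valued functions bounded by $F^2$. These are the constant $1$, the coordinates of $F\omega$, and the functions $v(\omega)/(2\pi)-\omega\cdot t-b$ for the phases $v$ above. Choose a basis among them, and let $z_\omega\in\Z^{D'}$ list its values at $\omega$.

\emph{Step 3: outlier removal.} For $U\subset\Gamma'$ put $B_U:=\sum_{\omega\in U}w^0_\omega z_\omega z_\omega^{\top}$. The nonzero eigenvalues of the integer matrix $\sum_Uz_\omega z_\omega^\top$ have product at least one, and each is at most $nD'F^4$. So the nonzero eigenvalues of $B_U$ lie in $[\lambda,D'F^4]$, where
\[
\lambda:=(8n)^{-1}(nD'F^4)^{-D'}.
\]
Starting from $U=\Gamma'$, delete one point at a time as long as some $\omega\in U$ has $z_\omega^\top(B_U+\lambda\,\mathrm{Id})^{-1}z_\omega>\ell^9$. By the matrix determinant lemma, deleting $\omega$ lowers $\log\det(B_U+\lambda\,\mathrm{Id})$ by at least $\ell^9w^0_\omega$. The total decrease is at most $D'\log(1+D'F^4/\lambda)=O(\ell^3)$, so the deleted weight is $O(\ell^{-6})$.

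Let $\Gamma$ be the final set, and let $V$ be the complex span of the restriction of $V'$ to $\Gamma$. Then $w^0(\Gamma)\ge1/2$ and $\dim V\le J+d$.

\emph{Proof of (a).} A real element of $V$ has the form $v(\omega)=z_\omega\cdot x$ with $x$ in the range of $B_\Gamma$. By the Cauchy--Schwarz inequality,
\[
v(\omega)^2\le\ell^9x^\top(B_\Gamma+\lambda\,\mathrm{Id})x\le2\ell^9x^\top B_\Gamma x\le\ell^{10}\norm v_w^2.
\]
For complex $v$, add the bounds for the real and imaginary parts.

\emph{Proof of (b).} Let $\zeta:=K(t)/|K(t)|$, and let $v$ be the phase $\arg(\bar\zeta\phi(t))$. Since $x^2\le5(1-\cos x)$ on $[-\pi,\pi]$, we have $\norm v_w^2\le5(1-|K(t)|)\le5\ell^{-6}$. Restoring the points deleted in Step 3 gives $\sum_{\Gamma'}w^0v^2=O(\ell^{-6})\le\varepsilon$. By \eqref{eq:step1}, the restriction of $v$ to $\Gamma'$ belongs to $V'$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
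The frequencies are integers, so we identify $X$ with the circle.

(a) The largest residue class modulo a prime contains $F+1$ of the $2F+1$ frequencies, so the margin is $F$. If $k^2/F\to\infty$, then with probability tending to one, two parameters are at distance less than $1/(\pi F)$. Give them real amplitudes of opposite signs. If $\mu$ were optimal, the Hahn--Banach theorem would provide a trigonometric polynomial $Q$ of degree $F$ with $|Q|\le1$ and $\int Q\,d\mu=\TV\mu$. It would take the values $1$ and $-1$ at these two points, contradicting Bernstein's inequality $|Q'|\le2\pi F$.

(b) Choose $t\notin\Z$ and $|\zeta|=1$ such that $e(\omega t)=\zeta$ for all but $r$ frequencies. Almost surely, no $\theta_j+t$ belongs to the support. The vectors
\[
u_j:=c_j\big(\bar\zeta\phi(\theta_j+t)-\phi(\theta_j)\big)
\]
lie in a real space of dimension $2r$. Suppose that $\sum_j\lambda_ju_j=0$ for a probability vector $\lambda$. Then the measure
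\[
\sum_jc_j\big((1-\lambda_j)\delta_{\theta_j}+\lambda_j\bar\zeta\,\delta_{\theta_j+t}\big)
\]
differs from $\mu$, but has the same data and the same norm. Uniqueness therefore requires all the $u_j$ to lie in an open half-space. Among the $2^k$ sign changes of the $u_j$, at most $2\sum_{m<2r}\binom{k-1}m$ have this property \cite{cover}. By symmetry and Hoeffding's inequality, the probability of uniqueness is at most
\[
\mathbb P\big(\mathrm{Bin}(k-1,\tfrac12)\le2r-1\big)\le e^{-(k-1)/8}.
\]
This completes the proof. \qed

\end{document}
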